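\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tstem}{\tau_\mathsf{stem}}
\newcommand{\tloop}{\tau_\mathsf{loop}}
\DeclareMathOperator{\slope}{slope}

\title{Linear Ranking with One Non-Decreasing Invariant Is Undecidable over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study termination arguments for linear lasso programs that consist of a linear ranking function and $k$ non-decreasing linear invariants.
Over the reals, the or-to-plus method of Heizmann, Hoenicke, Leike, and Podelski decides by linear programming whether such an argument exists.
We prove that over the integers this question is undecidable, already for $k=1$, where it is $\Sigma^0_1$-complete.
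For programs with $n$ variables it is undecidable for each $k$ with $1\leq k\leq 2^{n-C}$, where $C$ is an absolute constant.
This holds even if stem and loop are integral, the loop has an affine update, and $k+1$ invariants are known to suffice.
For affine updates the range of $k$ is optimal up to a constant factor: the question is decidable for $k\geq 2^n$.
\end{abstract}

\section{Introduction}

Many termination provers reduce their task to \emph{lasso programs}, in which a stem is executed once and a loop is then iterated.
A proof for such a program usually has two parts: a ranking function, and an invariant that excludes the states in which the function misbehaves.
This paper asks whether the two parts can be synthesized together when the variables are integers.

Heizmann, Hoenicke, Leike, and Podelski~\cite{HHLP} single out the invariants $g(\vec x)\geq 0$ in which $g$ is affine and no loop transition decreases $g$.
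Over the reals, their \emph{or-to-plus method} finds a linear ranking function with one such invariant, if there is one, by solving a linear program.
Over the integers they first replace stem and loop by their integer hulls, and they show by an example that the method is still incomplete.
The obstacle is that an unknown half-space may cut an integral polyhedron into a non-integral one.
The survey~\cite[Sect.~4.1.2]{survey} names the same obstacle for template-based synthesis in general.
Ben-Amram~\cite[Sect.~7]{BenAmram} asks about the complexity of ranking with a fixed number of supporting inequalities, and points to~\cite{HHLP} as a tractable case.

We show that the obstacle cannot be removed: no terminating method satisfies the completeness theorem of~\cite{HHLP} over the integers.
We also determine how large the template has to be before synthesis becomes decidable again.
Call the number of non-decreasing invariants in a termination argument its \emph{width}.
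Over the reals, width one is as good as any width.
Over the integers it is not, as Fig.~\ref{fig-parity} shows.
For integer programs with $n$ variables we prove the following.
\begin{itemize}
\item The existence of an argument of width $k$ is undecidable for each $k$ with $1\leq k\leq 2^{n-C}$, where $C$ is an absolute constant (Theorem~\ref{thm-main}).
The hard programs have integral stems and loops, affine updates, and arguments of width $k+1$.
\item It is decidable for $k\geq 2^n$ if the update is affine, and for $k\geq 4^n$ in general (Theorem~\ref{thm-wide}).
\item For $k=1$ rational coefficients suffice, and so the problem is $\Sigma^0_1$-complete (Theorem~\ref{thm-rational}).
The size of the coefficients has no computable bound.
\end{itemize}

\begin{figure}[t]
\begin{center}
\begin{minipage}{9.5cm}
\begin{verbatim}
assume 2*y == z;
while( x >= 0 && 0 <= y && y <= z && z <= 1 ) {
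    x := x + z - 1;
}
\end{verbatim}
\end{minipage}
\end{center}
\caption{The integer lasso program $P_\mathsf{parity}$.
The invariants $2y-z\geq 0$ and $z-2y\geq 0$ together support the ranking function $x$.
A single linear invariant admits at least one of the fixed points $(x,y,z)=(0,0,1)$ and $(0,1,1)$.}
\label{fig-parity}
\end{figure}

The neighbouring synthesis problems are decidable.
Without invariants, linear ranking is in polynomial time over the reals~\cite{PR}, and it is decidable~\cite{CKRW} and coNP-complete~\cite{BG} over the integers.
With a given number of inductive inequalities, Bradley, Manna, and Sipma decide it over the reals by non-linear constraint solving~\cite{BMS}; for the integers they search the space of coefficients directly~\cite{BMSint}.

The closest lower bounds that we know of put no limit on the size of the invariant.
Ben-Amram~\cite{BenAmram} proves PSPACE-hardness over the integers for linear ranking with an arbitrary polyhedral invariant.
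For safety of programs with branching, the existence of a quantifier-free linear invariant~\cite{Shoham} and of a polyhedral invariant~\cite{Monniaux} is undecidable.
Termination of conjunctive integer loops was recently shown undecidable~\cite{KOW,ZZG}, and~\cite{ZZG} also proves undecidability of linear ranking on the exact set of reachable transitions.
Those reductions let the program carry out a computation.
Our programs only add a constant vector to their state along each execution.
They all terminate, they all have a linear ranking function, and their linear invariants can be listed explicitly.
What is undecidable is whether a proof fits the template.

The reduction starts from Hilbert's tenth problem, so it has to multiply unknowns.
The usual source of products in invariant synthesis, the Farkas multiplier in the condition for inductiveness, is not available: being a non-decreasing invariant is a linear condition on the coefficients.
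We obtain products from rounding instead.
An integer state can force a quotient of coefficients of the invariant to lie below a rounded quotient of coefficients of the ranking function.
The main step is to fit arbitrarily many such comparisons into one polyhedron, by placing them at different scales.

\section{Preliminaries: Integer Linear Arithmetic}

We write $\N=\{0,1,\dots\}$, and $\varphi^\circ$ for the linear part of an affine function $\varphi$.
Affine functions may have real coefficients.
A rational polyhedron is \emph{integral} if it is the convex hull of its integer points.
The facts in the next two paragraphs can be found in~\cite{Schrijver}.

\paragraph{Cones.}
A rational cone $\{\vec x\mid A\vec x\geq 0\}$ is integral, and one can compute finitely many integer vectors that generate it.
By Farkas' Lemma, which also holds for real $A$, a linear function is non-negative on this cone iff it is a non-negative combination of the rows of $A$.

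\paragraph{Integer points.}
If $Z\neq\emptyset$ is the set of integer points of a rational polyhedron, one can compute finite sets $V$ and $D$ of integer vectors with $Z=V+\N D$.
Here $\N D$ is the set of finite sums of elements of $D$.
For an affine function $\varphi$ it follows that
\begin{equation}\label{eq-gen}
\varphi\geq 0\text{ on }Z\qquad\text{iff}\qquad\varphi\geq 0\text{ on }V\ \text{ and }\ \varphi^\circ\geq 0\text{ on }D.
\end{equation}

\paragraph{Doignon's Theorem~\cite{Doignon}.}
If finitely many convex subsets of $\R^n$ have no common integer point, then some $2^n$ or fewer of them have no common integer point.

\paragraph{The DPRM Theorem~\cite{Mat}.}
For every recursively enumerable set $U$ of positive integers there is a polynomial $F$ with integer coefficients such that $N\in U$ iff $F(N,\xi_2,\dots,\xi_r)=0$ has a solution in positive integers.

\section{Integer Lasso Programs}

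\begin{definition}[Integer Lasso Program]
An \emph{integer lasso program} $P=(\tstem,\tloop)$ with $n$ variables consists of two relations on $\Z^n$.
Each is given by a conjunction of non-strict linear inequalities in $\vec x,\vec x'$ with rational coefficients.
The loop has an \emph{affine update} if it consists of inequalities in $\vec x$, the \emph{guard}, and an equation $\vec x'=A\vec x+\vec r$ with integer $A$ and $\vec r$.
\end{definition}

An execution takes one stem transition and then loop transitions.
As in~\cite{HHLP}, we assume that some stem transition can be followed by a loop transition.

\begin{definition}[Argument of Width $k$]
An affine function $g$ is a \emph{non-decreasing invariant} of $P$ if, for all $\vec x,\vec x'\in\Z^n$,
\[
\tstem(\vec x,\vec x')\rightarrow g(\vec x')\geq 0
\qquad\text{and}\qquad
\tloop(\vec x,\vec x')\rightarrow g(\vec x')\geq g(\vec x).
\]
An \emph{argument of width $k$} consists of an affine function $f$ and non-decreasing invariants $g_1,\dots,g_k$ such that, for some $\delta>0$ and all $\vec x,\vec x'\in\Z^n$,
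\[
\tloop(\vec x,\vec x')\land\bigwedge_{i=1}^k g_i(\vec x)\geq 0
\;\rightarrow\;
f(\vec x)\geq 0\;\land\;f(\vec x)-f(\vec x')\geq\delta.
\]
\end{definition}

We say that $g_1,\dots,g_k$ \emph{support} $f$, and that $g_i$ \emph{excludes} the states at which it is negative.
Repetitions and the invariant $0$ are allowed.
Arguments of width one are the ones in the completeness theorem of~\cite{HHLP}.

\paragraph{Width over the reals.}
If the variables range over $\R$, the affine form of Farkas' Lemma gives $\lambda_i,\mu_i\geq 0$ such that the loop implies $f(\vec x)\geq\sum\lambda_ig_i(\vec x)$ and $f(\vec x)-f(\vec x')\geq\delta+\sum\mu_ig_i(\vec x)$.
Then the single invariant $\sum\mu_ig_i$ supports $f-\sum\lambda_ig_i$.
So the or-to-plus method decides the real problem for every $k\geq 1$.

\section{The Reduction}\label{sec-reduction}

Fix a $\Sigma^0_1$-complete set $U$ of positive integers.
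We turn the question whether $N\in U$ into a program $P_N$ by three transformations.

\subsubsection{Transformation 1: From equations to comparisons of fractions.}
Call a non-zero affine form with coefficients in $\N$ a \emph{positive form}.
Write the equation from the DPRM Theorem with positive coefficients on both sides, and give names to the intermediate products.
This yields a fixed system in unknowns $\xi_1,\dots,\xi_\ell$ whose equations are $\xi_i\xi_j=\xi_h$, or $p=p'$ with positive forms $p,p'$.
Over the integers these are equivalent to
\begin{align*}
\xi_i\xi_j<\xi_h+1\;&\land\;\xi_i+\xi_j+\xi_h<(\xi_i+1)(\xi_j+1),\\
p<p'+1\;&\land\;p'<p+1,
\end{align*}
respectively.
For positive unknowns, each of these inequalities can be written as $p/q<p'/q'$ with positive forms.
Finally, replace each fraction $p/q$ by $(2p+q)/(p+q)$.
This preserves the order, since $t\mapsto(2t+1)/(t+1)$ maps $(0,\infty)$ increasingly onto $(1,2)$.

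We obtain positive forms $p_j,q_j,p'_j,q'_j$ such that $N\in U$ iff the system
\begin{equation}\label{eq-frac}
\frac{p_j(\vec\xi)}{q_j(\vec\xi)}<\frac{p'_j(\vec\xi)}{q'_j(\vec\xi)}\qquad(j=1,\dots,m)
\end{equation}
has a solution in positive integers with $\xi_1=N$.
At positive arguments, all fractions in~\eqref{eq-frac} lie in $(1,2)$.

\subsubsection{Transformation 2: From comparisons to points in the plane.}
We use two disjoint vectors of real unknowns.
The vector $\vec a$ will determine the invariant, and $\vec b$ will determine the ranking function.
For $1\leq i\leq\ell$ and $1\leq j\leq m$ their entries are
\[
\vec a:\ a_0,\ u_i^-,\ u_i^+,\ M_j^a,\ W_j^a,
\qquad\qquad
\vec b:\ b_0,\ v_i^-,\ v_i^+,\ M_j^b,\ W_j^b.
\]
The entries $a_0,b_0$ serve as units, and $u_i^\pm,v_i^\pm$ as lower and upper estimates of $\xi_i$.

A \emph{pair} $c=(c^a,c^b)$ consists of an integer linear form in $\vec a$ and an integer linear form in $\vec b$.
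Once the unknowns have values, $c$ is a vector in the plane, and we put $\slope(c)=c^b/c^a$.
Define $M_0=(a_0,b_0)$ and, for $j\geq 1$,
\begin{align*}
M_j&=(M_j^a,M_j^b),&e_j&=\big(q_j(\vec u^-),\,p_j(\vec v^+)\big),\\
W_j&=(W_j^a,W_j^b),&e'_j&=\big(q'_j(\vec u^+),\,p'_j(\vec v^-)\big).
\end{align*}
In $e_j$ and $e'_j$, the constant term is multiplied by $a_0$ in the first coordinate and by $b_0$ in the second.
We require all unknowns to be non-negative and to satisfy
\begin{gather}
2u_i^-\geq a_0,\quad a_0\leq u_i^+\leq u_i^-+a_0,\qquad
2v_i^-\geq b_0,\quad b_0\leq v_i^+\leq v_i^-+b_0,\label{eq-c1}\\
M_j\geq 2e_j\ \text{ and }\ M_j\geq 2e'_j\quad\text{in both coordinates }(j\geq 1),\label{eq-c2}\\
(N-1)a_0\leq u_1^-,\qquad u_1^+\leq(N+1)a_0.\label{eq-c3}
\end{gather}
No constraint mentions both $\vec a$ and $\vec b$.
So they define a rational cone $\cA_N$ for $\vec a$ and a rational cone $\cB$ for $\vec b$, and $\cB$ does not depend on $N$.

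The two vectors are linked by \emph{tests}.
A test has a level $j$, a side, and two pairs $c$ and $T$.
The tests are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{llll}
level&side&$c$&$T$\\\hline
$0$ (for each $i\leq\ell$)&left&$M_0$&$(u_i^-,\ v_i^+-b_0)$\\
&right&$M_0$&$(u_i^+,\ v_i^-+b_0)$\\\hline
$j=1,\dots,m$&left&$M_j+e_j$&$W_j+(2M_j^a,0)$\\
&left&$M_j-e'_j$&$W_j+(2M_j^a,0)$\\
&right&$M_j$&$W_j+(0,M_j^b)$\\\hline
\end{tabular}
\end{center}
On $\cA_N\times\cB$, every test of level $j$ satisfies, in both coordinates,
\begin{equation}\label{eq-size}
T\geq 0\qquad\text{and}\qquad\tfrac12M_j\leq c\leq 2M_j.
\end{equation}
Moreover, $c^a>0$ if $a_0>0$, and $c^b>0$ if $b_0>0$.

Put $\rho_j=2^{m-j+2}$, so that $\rho_j\geq 4$ and $\rho_{j-1}=2\rho_j$.
Define the linear maps
\[
L_j(\alpha,\beta)=(-\rho_j\alpha,\ \beta),\qquad R_j(\alpha,\beta)=(\alpha,\ -\rho_j\beta).
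\]
A left test contributes the \emph{base} $-L_j(T)$ and the \emph{step} $L_j(c)$.
A right test contributes the base $-R_j(T)$ and the step $R_j(c)$.
These bases and steps have the level $j$ of the test.
There are two further bases,
\[
\iota=(-a_0,0)\qquad\text{and}\qquad o=(0,-b_0).
\]
A \emph{point} is a formal sum of one base and finitely many steps, with repetitions allowed.
The steps may come from any of the tests.
We call $(\vec a,\vec b)\in\cA_N\times\cB$ \emph{safe} if every point has a negative coordinate.

In the program, the first coordinate of a point will be the value of the invariant, and the second will be the change in the ranking function.
Safety then says that the state is excluded or the rank decreases.

\subsubsection{Transformation 3: From points to a lasso program.}
To handle $k\geq 2$ we need one more pair, which we do not count as a base:
\[
\omega=\Big(a_0+\sum_{\text{tests}}T^a,\ \ 4\rho_0^2\sum_{\text{tests}}(T^b+c^b)\Big).
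\]
Compute finite sets $G_N$ and $H$ of integer vectors that generate $\cA_N$ and $\cB$.
The program has a variable $z_s$ for each $s$ that is a base, a step, or $\omega$, and a variable $w_{\vec h}$ for each $\vec h\in H$.
The number $C_0$ of these variables is an absolute constant, and we set $C=C_0+1$.
We identify a formal sum with its vector $\vec z$ of multiplicities.
Its two coordinates are then the linear functions
\[
X_{\vec a}(\vec z)=\sum_sz_s\,s^a(\vec a),\qquad Y_{\vec b}(\vec z)=\sum_sz_s\,s^b(\vec b).
\]

Let $1\leq k\leq 2^{n-C}$ and $d=n-C_0$.
The remaining variables are $y_1,\dots,y_d$.
Since $k+1\leq 2^d$, we can fix distinct vectors $\vec y^0,\dots,\vec y^k\in\{0,1\}^d$.
We call $z_\omega$ and the variables of the bases \emph{selectors}; such $0/1$ variables are a standard way to encode a finite choice in an integer loop~\cite{BGM}.
Let $S$ be the set of $0/1$ assignments to the selectors and to $\vec y$ in which exactly one selector is $1$ and
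\begin{itemize}
\item $\vec y=\vec 0$ if $o$ is selected,
\item $\vec y\in\{\vec y^0,\vec y^1\}$ if another base is selected,
\item $\vec y\in\{\vec y^2,\dots,\vec y^k\}$ if $\omega$ is selected.
\end{itemize}
For $k=1$ the last case does not occur.
The integer points of the polytope $\operatorname{conv}S$ are exactly the elements of $S$.
Let $\nu$ be the sum of all selectors other than $z_o$, and define the linear functions
\begin{equation}\label{eq-sigma}
\sigma_i=2\sum_{l:\,y^i_l=0}y_l+2\sum_{l:\,y^i_l=1}(\nu-y_l)-\nu\qquad(i=0,\dots,k).
\end{equation}
On $S$, the function $\sigma_i$ is $0$ if $o$ is selected.
Otherwise it is twice the Hamming distance of $\vec y$ from $\vec y^i$, minus one.
It is then $-1$ for $\vec y=\vec y^i$ and at least $1$ for $\vec y\neq\vec y^i$.
(These functions come from the standard example showing that Doignon's bound is tight.)

\begin{center}
\fbox{\begin{minipage}{11cm}
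\textbf{The Program $P_N$}

\medskip
\texttt{assume} $X_{\vec a}(\vec z)\geq 0$ for all $\vec a\in G_N$, and $\sigma_0\geq 0,\dots,\sigma_k\geq 0$;

\smallskip
\texttt{while} $\big(\ \vec z\geq 0\ \land\ \vec w\geq 0\ \land\ (\text{selectors},\vec y)\in\operatorname{conv}S\ \big)$

\smallskip
\qquad $w_{\vec h}:=w_{\vec h}+Y_{\vec h}(\vec z)$ for all $\vec h\in H$;
\end{minipage}}
\end{center}
The stem changes no variable, and the loop changes neither $\vec z$ nor $\vec y$.

\section{Undecidability}

\begin{theorem}[Undecidability]\label{thm-main}
There is a constant $C$ such that, for all $n$ and $k$ with $1\leq k\leq 2^{n-C}$, there is a computable sequence $P_1,P_2,\dots$ of integer lasso programs with $n$ variables and the following properties.
\begin{enumerate}
\item[(a)] The set of $N$ for which $P_N$ has an argument of width $k$ is $\Sigma^0_1$-complete.
It is the same set for real and for rational coefficients.
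\item[(b)] Every $P_N$ has an argument of width $k+1$.
\item[(c)] All $P_N$ have the same loop, and its update is affine. Stem and loop are integral.
\item[(d)] Every affine function that is non-negative after the stem of $P_N$ is a non-decreasing invariant.
\end{enumerate}
\end{theorem}

By~(d), the theorem also covers templates of $k$ mutually inductive inequalities as in~\cite{BMS}.

The proof rests on three lemmas about Transformation~2.
For $\vec b\in\cB$ with $b_0>0$, the \emph{critical points} of $\vec b$ are $\iota$ and one point for each test:
\begin{align*}
&-L_j(T)+t\,L_j(c)&&\text{with }t=\lceil T^b/c^b\rceil&&\text{for a left test,}\\
&-R_j(T)+t\,R_j(c)&&\text{with }t=\lfloor T^b/c^b\rfloor&&\text{for a right test.}
\end{align*}
As formal sums they do not depend on $\vec a$.
The choice of $t$ makes their second coordinates non-negative at $\vec b$.

\begin{lemma}\label{lem-sound}
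Let $\vec a\in\cA_N$ and $\vec b\in\cB$ with $b_0>0$.
If every critical point of $\vec b$ has a negative first coordinate at $\vec a$, then $N\in U$.
\end{lemma}

\begin{proof}
The point $\iota$ gives $a_0>0$.
We scale $\vec a$ and $\vec b$ separately so that $a_0=b_0=1$.
The hypothesis says that
\begin{equation}\label{eq-round}
\frac{T^a}{c^a}<\Big\lceil\frac{T^b}{c^b}\Big\rceil\ \text{ for left tests,}\qquad
\Big\lfloor\frac{T^b}{c^b}\Big\rfloor<\frac{T^a}{c^a}\ \text{ for right tests.}
\end{equation}

\emph{Level $0$ yields integers.}
Put $\xi_i=\lceil v_i^+\rceil-1$ and $\xi'_i=\lfloor v_i^-\rfloor+1$.
By~\eqref{eq-round}, $u_i^-<\xi_i<v_i^+$ and $v_i^-<\xi'_i<u_i^+$.
With~\eqref{eq-c1} we get
\[
\xi'_i<u_i^+\leq u_i^-+1<\xi_i+1\qquad\text{and}\qquad\xi_i<v_i^+\leq v_i^-+1<\xi'_i+1.
\]
Hence $\xi_i=\xi'_i$.
So $\xi_i$ is a positive integer with
\begin{equation}\label{eq-est}
u_i^-<\xi_i<u_i^+\qquad\text{and}\qquad v_i^-<\xi_i<v_i^+,
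\end{equation}
and~\eqref{eq-c3} gives $\xi_1=N$.

\emph{Level $j\geq 1$ yields the $j$-th comparison.}
We drop the index $j$.
For a left test, \eqref{eq-round} gives $(W^a+2M^a)/c^a<W^b/c^b+1$.
Since $c^a\leq 2M^a$, it follows that $W^a/c^a<W^b/c^b$.
For the right test, \eqref{eq-round} gives $W^b/M^b<\lfloor W^b/M^b+1\rfloor<W^a/M^a$.
Thus both coordinates of $W$ are positive, and
\[
\slope(c)<\slope(W)<\slope(M)\qquad\text{for }c=M+e\text{ and for }c=M-e'.
\]
Clearing denominators shows that $\slope(M+e)<\slope(M)$ is equivalent to $\slope(e)<\slope(M)$, and that $\slope(M-e')<\slope(M)$ is equivalent to $\slope(M)<\slope(e')$.
Positive forms are monotone, so~\eqref{eq-est} gives
\[
\frac{p(\vec\xi)}{q(\vec\xi)}\leq\frac{p(\vec v^+)}{q(\vec u^-)}=\slope(e)<\slope(e')=\frac{p'(\vec v^-)}{q'(\vec u^+)}\leq\frac{p'(\vec\xi)}{q'(\vec\xi)}.
\]
Therefore $\vec\xi$ solves~\eqref{eq-frac}.
\qed
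\end{proof}

For the converse we must control all points, including those that combine the base of one test with the steps of others.
Steps of a higher level will be too long to do harm, and steps of a lower level will point in a harmless direction.

\begin{lemma}\label{lem-complete}
For every $N$ there is a rational $(\vec a,\vec b)\in\cA_N\times\cB$ with $a_0=b_0=1$ at which every step has a negative coordinate sum.
If $N\in U$, it can be chosen safe.
\end{lemma}

\begin{proof}
Let $a_0=b_0=1$. All choices below are rational.
We will ensure that
\begin{equation}\label{eq-tame}
1\leq\slope(c)\leq 2\qquad\text{for every test.}
\end{equation}
Since $\rho_j\geq 4$, a step of level $j$ then has coordinate sum at most $-2c^a\leq-M_j^a<0$.

For the first claim, take $\vec\xi=(N,1,\dots,1)$, $u_i^\pm=v_i^\pm=\xi_i\pm\frac12$, and $W_j=0$.
For $j\geq 1$ let $M_j$ be a vector of slope $\frac32$ that is long enough for~\eqref{eq-c2} and~\eqref{eq-tame}.

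Now let $\vec\xi$ solve~\eqref{eq-frac} with $\xi_1=N$.
Put $u_i^\pm=v_i^\pm=\xi_i\pm\varepsilon$, where $0<\varepsilon\leq\frac12$ is so small that $1<\slope(e_j)<\slope(e'_j)<2$ for all $j$.
Then~\eqref{eq-c1} and~\eqref{eq-c3} hold.
For $j=1,\dots,m$ in this order we make two choices.
\begin{itemize}
\item Give $M_j$ a slope strictly between $\slope(e_j)$ and $\slope(e'_j)$.
Make it so long that~\eqref{eq-c2} and~\eqref{eq-tame} hold at level $j$, and that $M_j^a$ exceeds the coordinate sum of every base of level less than $j$.
Let $\kappa_j$ be the larger of the slopes of $M_j+e_j$ and $M_j-e'_j$.
Then $\kappa_j<\slope(M_j)$.
\item Give $W_j$ a slope strictly between $\kappa_j$ and $\slope(M_j)$.
Make it so long that $\kappa_j<\slope(T)<\slope(M_j)$ for all three tests of level $j$.
\end{itemize}

A point with base $\iota$ or $o$ has a negative coordinate sum.
So has a point that uses a step of a higher level than its base, by the choice of the $M_j$.
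It remains to consider a base of level $j$ together with steps of levels $i\leq j$.

\emph{Case 1: $j\geq 1$ and the base belongs to a left test.}
Let $\lambda(\alpha,\beta)=\kappa_j\alpha+\rho_j\beta$.
Then
\begin{align*}
\lambda(-L_j(T))&=\rho_j(\kappa_jT^a-T^b)<0,\\
\lambda(L_i(c))&=\rho_jc^b-\kappa_j\rho_ic^a\leq 0,\\
\lambda(R_i(c))&=\kappa_jc^a-\rho_i\rho_jc^b\leq 0.
\end{align*}
The second line holds for $i=j$ by the definition of $\kappa_j$, and for $i<j$ because $\rho_i\geq 2\rho_j$, $\kappa_j\geq 1$, and $c^b\leq 2c^a$.
The third holds because $\kappa_j\leq 2$ and $c^a\leq c^b$.
So $\lambda$ is negative at the point.
As $\lambda$ has positive coefficients, the point has a negative coordinate.

\emph{Case 2: $j\geq 1$ and the base belongs to the right test.}
Let $\kappa=\slope(M_j)$ and $\lambda(\alpha,\beta)=\kappa\rho_j\alpha+\beta$.
Then
\begin{align*}
\lambda(-R_j(T))&=\rho_j(T^b-\kappa T^a)<0,\\
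\lambda(R_i(c))&=\kappa\rho_jc^a-\rho_ic^b\leq 0,\\
\lambda(L_i(c))&=c^b-\kappa\rho_i\rho_jc^a\leq 0.
\end{align*}
The second line is an equality for $i=j$, where $c=M_j$.
For $i<j$ it follows from $\rho_i\geq 2\rho_j$, $\kappa\leq 2$, and $c^a\leq c^b$.
The third line follows from $\kappa\geq 1$ and $c^b\leq 2c^a$.
We conclude as in Case~1.

\emph{Case 3: $j=0$.}
Write $\rho=\rho_0$, and let $\xi$ be the entry of $\vec\xi$ that the test refers to.
Suppose that the point uses $r$ steps $(-\rho,1)$ and $t$ steps $(1,-\rho)$.
For a left test the point is
\[
\big(\rho(\xi-\varepsilon-r)+t,\ \ 1-\xi-\varepsilon+r-\rho t\big).
\]
If its second coordinate is non-negative, the integer $r-\rho t$ is at least $\xi$.
The first coordinate is then at most $-\rho\varepsilon-\rho^2t+t<0$.
For a right test the point is
\[
\big(t-\rho r-\xi-\varepsilon,\ \ \rho(\xi+1-\varepsilon-t)+r\big).
\]
If its first coordinate is non-negative, the integer $t-\rho r$ is at least $\xi+1$.
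The second coordinate is then at most $-\rho\varepsilon-\rho^2r+r<0$.
\qed
\end{proof}

The last lemma will show that an invariant spent on the states that select $\omega$ cannot help with the critical points.

\begin{lemma}\label{lem-omega}
Let $\vec b\in\cB$ with $b_0>0$.
There is a formal sum $\pi$ of $\omega$ and finitely many steps such that $Y_{\vec b}(\pi)\geq 0$ and, for all $\vec a\in\cA_N$ and all critical points $\gamma$ of $\vec b$,
\[
X_{\vec a}(\pi)\geq 0\qquad\text{and}\qquad X_{\vec a}(\pi)+X_{\vec a}(\gamma)\geq 0.
\]
\end{lemma}

\begin{proof}
For each left test, with level $j$ and $t=\lceil T^b/c^b\rceil$, add $2\rho_jt$ copies of the step $R_j(M_j)$ to $\omega$.
By~\eqref{eq-size}, these copies lower the second coordinate by
\[
2\rho_j^2\,t\,M_j^b\leq 4\rho_0^2\,t\,c^b\leq 4\rho_0^2(T^b+c^b).
\]
Hence $Y_{\vec b}(\pi)\geq 0$.
The number $X_{\vec a}(\pi)$ is a sum of non-negative terms, namely $a_0$, the $T^a$ of all tests, and the $2\rho_jtM_j^a$ of the left tests.
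One of these terms bounds $-X_{\vec a}(\gamma)$.
Indeed, $-X_{\vec a}(\gamma)$ is $a_0$ for $\iota$, it is $T^a-tc^a\leq T^a$ for a right test, and it is $\rho_j(tc^a-T^a)\leq 2\rho_jtM_j^a$ for a left test.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
We use the programs of Sect.~\ref{sec-reduction}.
The states with $\vec z=o$, $\vec y=\vec 0$, and $\vec w\geq 0$ satisfy both the stem condition and the guard, so the stem can be followed by the loop.

\emph{Property (c).}
The loop does not mention $N$.
It is the graph of an integer linear map on the product of a $0/1$ polytope and an orthant, so it is integral.
The stem is a rational cone.

\emph{Property (d).}
By Farkas' Lemma, the affine functions that are non-negative after the stem are exactly the functions
\begin{equation}\label{eq-inv}
g=X_{\vec a}+\theta_0\sigma_0+\dots+\theta_k\sigma_k+\theta
\qquad(\vec a\in\cA_N;\ \theta_0,\dots,\theta_k,\theta\geq 0).
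\end{equation}
They do not depend on $\vec w$, so the loop leaves their values unchanged.

\smallskip
For the other two properties, note that a rational $\vec b\in\cB$ can be written as $\sum\lambda_{\vec h}\vec h$ with rational $\lambda_{\vec h}\geq 0$.
The function $f_{\vec b}=\sum\lambda_{\vec h}w_{\vec h}$ is non-negative on the guard, and a loop transition changes it by $Y_{\vec b}(\vec z)$.
The values of $Y_{\vec b}$ on integer vectors have a common denominator.
So invariants support $f_{\vec b}$ as soon as $Y_{\vec b}<0$ at all guard states that they do not exclude.

\emph{Property (b).}
Take $(\vec a,\vec b)$ from the first claim of Lemma~\ref{lem-complete}, and a number $\theta>0$ larger than the coordinate sum of every base.
Consider a guard state that is not excluded by the $k+1$ invariants
\[
X_{\vec a}+\theta\sigma_0,\quad X_{\vec a}+\theta\sigma_1,\quad\sigma_2,\ \dots,\ \sigma_k.
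\]
It does not select $\omega$.
If it selects $o$, then $X_{\vec a}\geq 0>X_{\vec a}+Y_{\vec b}$.
If it selects another base, then $\sigma_0$ or $\sigma_1$ equals $-1$, and so $X_{\vec a}\geq\theta>X_{\vec a}+Y_{\vec b}$.
In both cases $Y_{\vec b}<0$.

\emph{Property (a).}
Let $N\in U$, and take a safe $(\vec a,\vec b)$ from Lemma~\ref{lem-complete}.
At a guard state that is not excluded by $X_{\vec a},\sigma_2,\dots,\sigma_k$, the vector $\vec z$ is a point with a non-negative first coordinate.
By safety, $Y_{\vec b}(\vec z)<0$.
This gives a rational argument of width $k$.

Conversely, let $f,g_1,\dots,g_k$ be an argument with real coefficients.
Let $\lambda_{\vec h}$ be the coefficient of $w_{\vec h}$ in $f$, and put $\vec b=\sum\lambda_{\vec h}\vec h$.
A loop transition changes $f$ by $Y_{\vec b}(\vec z)$, so every guard state with $Y_{\vec b}\geq 0$ is excluded by one of the invariants.
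No invariant excludes a state with $\vec z=o$, $\vec y=\vec 0$, and $\vec w\geq 0$.
Since $f$ is non-negative at these states, all $\lambda_{\vec h}$ are non-negative, and $\vec b\in\cB$.
Since $f$ decreases there, $b_0>0$.

Take $\pi$ from Lemma~\ref{lem-omega}.
We write a state with $\vec w=\vec 0$ as $(\vec z,\vec y)$.
The following guard states have $Y_{\vec b}\geq 0$ and must be excluded:
\[
(\pi,\vec y^i)\ \text{ for }2\leq i\leq k,\qquad\quad
(\gamma,\vec y^0)\text{ and }(\gamma,\vec y^1)\ \text{ for all critical }\gamma.
\]
An invariant~\eqref{eq-inv} takes the value $X_{\vec a}(\vec z)+\eta_i$ at such a state $(\vec z,\vec y^i)$, where $\eta_i$ depends only on the invariant and on $i$.
Each of $\sigma_0,\dots,\sigma_k$ is $-1$ for one index $i$ and at least $1$ for the others.
Therefore
\begin{equation}\label{eq-shift}
\eta_i+\eta_{i'}\geq 0\qquad\text{for }i\neq i'.
\end{equation}

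Suppose that an invariant excludes $(\pi,\vec y^i)$.
By~\eqref{eq-shift}, it has $\eta_{i'}\geq-\eta_i>X_{\vec a}(\pi)$ for all $i'\neq i$.
By Lemma~\ref{lem-omega}, it is positive at every other state in the list.
The states $(\pi,\vec y^i)$ thus occupy $k-1$ of the $k$ invariants, and the remaining invariant excludes all states $(\gamma,\vec y^0)$ and $(\gamma,\vec y^1)$.
For this invariant, \eqref{eq-shift} gives $\eta_0\geq 0$ or $\eta_1\geq 0$.
So its vector $\vec a$ satisfies $X_{\vec a}(\gamma)<0$ for all critical $\gamma$, and Lemma~\ref{lem-sound} yields $N\in U$.
\qed
\end{proof}

Whether given rational functions $f,g_1,\dots,g_k$ and a rational $\delta$ form an argument is a sentence of Presburger arithmetic, and hence decidable.
A computable bound on their size would therefore decide $U$.

\begin{corollary}
Let $1\leq k\leq 2^{n-C}$.
Among the integer lasso programs with $n$ variables that have a rational argument of width $k$, the bit size of the smallest such argument is not bounded by any computable function of the program.
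\end{corollary}

\section{Examples}

\paragraph{One level.}
Suppose that level $j$ is to certify $4/3<5/3$, with $e=(3,4)$ and $e'=(3,5)$.
We may take $M=(8,12)$, provided that the lower levels allow so short a vector.
The left tests have $c=(11,16)$ and $c=(5,7)$, so $\kappa_j=16/11$.
For $W=(1000,1480)$ the pairs $T$ are $(1016,1480)$ and $(1000,1492)$, and both slopes lie between $16/11$ and $3/2$.
If $M$ has to be longer, this interval shrinks and $W$ has to grow, but a suitable $W$ still exists.
If $\slope(e)\geq\slope(e')$, the interval is empty for every $M$.
This is why a level gives an exact answer although its tests round.

\paragraph{Exponential width.}
Replace $y$ in $P_\mathsf{parity}$ by $y_1,\dots,y_d$, each between $0$ and $z$ in the guard.
Let the stem assume $\sigma\geq 0$ for the functions~\eqref{eq-sigma} of all $2^d$ vertices of the cube, with $\nu=z$.
These invariants force $z=0$ and support the ranking function $x$.
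The $2^d$ guard states with $x=0$ and $z=1$ are fixed points, and as in~\eqref{eq-shift} an invariant excludes at most one of them.
So this program has $n=d+2$ variables and needs width exactly $2^{n-2}$.

\section{What Can Be Computed over the Integers}

Theorem~\ref{thm-main} leaves two ways to obtain a complete method.
One can allow wider arguments, or one can allow the method to run forever when there is no argument.
Both work.

\begin{theorem}[Wide Arguments]\label{thm-wide}
It is decidable whether an integer lasso program with $n$ variables has an argument of some width.
If it has one, it has one of width $4^n$, and one of width $2^n$ if the update is affine.
Hence the existence of an argument of width $k$ is decidable for $k\geq 4^n$, and for $k\geq 2^n$ if the update is affine.
\end{theorem}

\begin{theorem}[Rational Coefficients]\label{thm-rational}
An integer lasso program that has an argument of width one has such an argument with rational coefficients.
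The existence of an argument of width one is $\Sigma^0_1$-complete.
\end{theorem}

Both proofs use a weak integer counterpart of~\cite[Lemma~1]{HHLP}, which concerns only the linear parts.

\begin{lemma}\label{lem-mult}
Let $Z=V+\N D$ with $V,D$ finite, and let $\varphi,g_1,\dots,g_k$ be affine functions.
Assume that $k=1$ or that all $g_i$ are rational.
Suppose that the set $\{\vec z\in Z\mid g_i(\vec z)\geq 0\text{ for all }i\}$ is not empty and that $\varphi\geq 0$ on it.
Then there are $\mu_i\geq 0$ such that $(\varphi-\sum\mu_ig_i)^\circ\geq 0$ on $D$.
\end{lemma}

\begin{proof}
Otherwise Farkas' Lemma gives a vector $\vec r=\sum_{\vec d\in D}\lambda_{\vec d}\,\vec d$ with $\lambda_{\vec d}\geq 0$ such that $\varphi^\circ(\vec r)<0$ and $g_i^\circ(\vec r)\geq 0$ for all $i$.
The $\lambda_{\vec d}$ can be taken rational.
For rational $g_i$ this holds because rational points are dense in a rational cone.
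For $k=1$, round $\lambda_{\vec d}$ slightly up if $g_1^\circ(\vec d)\geq 0$, and otherwise slightly down, keeping it non-negative.
After scaling, $\vec r\in\N D$.
Adding multiples of $\vec r$ to an element of the given set keeps it in the set and eventually makes $\varphi$ negative, a contradiction.
\qed
\end{proof}

Consider an argument of width one, or one with rational invariants.
Apply the lemma with $Z=\tloop$ and $\varphi=f$, reading $f$ and the $g_i$ as functions of the source state of a transition.
Then $f-\sum\mu_ig_i$ is bounded from below on $\tloop$.
It decreases at least as much as $f$, because the $g_i$ do not decrease.
After adding a constant we may therefore assume that
\begin{equation}\label{eq-bounded}
f(\vec x)\geq 0\qquad\text{for all }(\vec x,\vec x')\in\tloop.
\end{equation}
This normalization is taken from the completeness proof in~\cite{HHLP}.

\begin{proof}[of Theorem~\ref{thm-wide}]
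By~\eqref{eq-gen}, the non-decreasing invariants form a rational cone, and we can compute a finite set $\Gamma$ of rational generators.
(Deriving invariants from the differences $\vec x'-\vec x$ in this way is a known technique; see~\cite{ACI}.)
A state that is excluded by some non-decreasing invariant is excluded by a member of $\Gamma$.
So there is an argument of some width iff $\Gamma$ supports a ranking function.
To decide this, add the inequalities $g(\vec x)\geq 0$ for $g\in\Gamma$ to the loop.
By~\eqref{eq-gen}, the conditions $f(\vec x)\geq 0$ and $f(\vec x)-f(\vec x')\geq 1$ on the new loop are a finite linear system in the coefficients of $f$.

Suppose that $\Gamma$ supports $f$ with decrease $\delta$, and that~\eqref{eq-bounded} holds.
In $\R^{2n}$, consider the half-spaces $g(\vec x)\geq 0$ for $g\in\Gamma$, and the convex set of real solutions of the loop constraints with $f(\vec x)-f(\vec x')\leq\delta/2$.
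These sets have no common integer point.
By Doignon's Theorem this remains true if we keep only $4^n$ or fewer suitable half-spaces.
Their invariants support $f$ with decrease $\delta/2$.
If the update is affine, we substitute it for $\vec x'$ and argue in $\R^n$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-rational}]
The second claim follows from the first and Theorem~\ref{thm-main}, since rational arguments can be enumerated and checked.

Let $g$ support $f$ with decrease $\delta$, and assume~\eqref{eq-bounded}.
We regard $g$ and $h=f(\vec x)-f(\vec x')$ as functions on $Z=\tloop=V+\N D$.
Lemma~\ref{lem-mult} gives $\mu\geq 0$ such that $\psi=h-\mu g$ satisfies $\psi^\circ\geq 0$ on $D$.
After scaling $g$ we have $\mu\in\{0,1\}$.
Let $D_0=\{\vec d\in D\mid\psi^\circ(\vec d)=0\}$.

Take the smallest subspace defined by rational equations that contains the coefficient vector of $(f,g)$.
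Choose rational vectors $(f_t,g_t)$ in this subspace that converge to $(f,g)$, and define $h_t$ and $\psi_t$ accordingly.
For large $t$, any given rational linear form in the coefficients has the same sign at $(f_t,g_t)$ as at $(f,g)$, where zero counts as a sign.
We say that signs \emph{persist}.
By~\eqref{eq-gen}, for large $t$ the function $g_t$ is a non-decreasing invariant and $f_t$ satisfies~\eqref{eq-bounded}.
Since $h_t$ is rational, it remains to show that for large $t$ there is no \emph{violation}, that is, no $\vec z\in Z$ with $g_t(\vec z)\geq 0\geq h_t(\vec z)$.

A violation has $\psi_t(\vec z)\leq 0$.
For large $t$, the function $\psi_t^\circ$ is zero on $D_0$ and larger than a fixed positive number on $D\setminus D_0$.
So all violations lie in finitely many sets $\Lambda=\vec z_0+\N D_0\subseteq Z$ that do not depend on $t$.
Fix such a set. The functions $\psi$ and $\psi_t$ are constant on it.

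If $\psi(\vec z_0)>0$, this persists, and $\Lambda$ contains no violation for large $t$.
The same holds if $g<0$ on $\Lambda$, because this means that $g(\vec z_0)<0$ and $g^\circ\leq 0$ on $D_0$.
In the remaining case $\psi\leq 0$ on $\Lambda$, and $h\geq\delta$ at some element of $\Lambda$.
Hence $\mu=1$ and $h=g+\psi(\vec z_0)$ on $\Lambda$.
In particular, $g$ takes no value in $[0,\delta)$ on $\Lambda$.

Suppose first that $g^\circ$ does not take both a positive and a negative value on $D_0$.
A violation in $\Lambda$ satisfies $0\leq g_t(\vec z)\leq-\psi_t(\vec z_0)$.
This bounds, uniformly for large $t$, how often it uses directions with $g^\circ\neq 0$.
The other directions in $D_0$ change neither $g_t$ nor $h_t$.
So only finitely many elements of $\Lambda$ have to be checked.
At each of them $g<0$ or $h>0$, and this persists.

Suppose now that both signs occur.
If two non-zero values of $g^\circ$ on $D_0$ had an irrational ratio, so would a positive and a negative one.
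Then $g(\Lambda)$ would be dense in $\R$, although it misses $[0,\delta)$.
So the values are commensurable, and $g^\circ(\N D_0)$ is a cyclic group $g^\circ(\vec r)\,\Z$ with $\vec r\in\N D_0$ and $g^\circ(\vec r)>0$.
The equations that express each $g^\circ(\vec d)$, $\vec d\in D_0$, as an integer multiple of $g^\circ(\vec r)$ persist.
Let $\vec z_1\in\Lambda$ attain the least non-negative value of $g$ on $\Lambda$.
For large $t$ we have
\[
g_t(\Lambda)\subseteq g_t(\vec z_1)+g_t^\circ(\vec r)\,\Z,\qquad
0\leq g_t(\vec z_1)<g_t^\circ(\vec r),\qquad h_t(\vec z_1)>0.
\]
Every $\vec z\in\Lambda$ with $g_t(\vec z)\geq 0$ then has $g_t(\vec z)\geq g_t(\vec z_1)$, and hence $h_t(\vec z)\geq h_t(\vec z_1)>0$.
\qed
\end{proof}

\section{Conclusion}

The restriction to non-decreasing invariants makes the synthesis of termination arguments a linear program over the reals.
Over the integers it does not even make it decidable, so no additional computable preprocessing can make the or-to-plus method complete for its template.
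For loops with an affine update, decidability returns at a width of order $2^n$, where the template no longer restricts what non-decreasing invariants can prove.

Our constant $C$ depends on a Diophantine definition of a $\Sigma^0_1$-complete set, and we have not tried to make it small.
The problem remains open for programs with few variables.
For loops without an affine update, we do not know where between $2^{n-C}$ and $4^n$ it becomes decidable.

\end{document}
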